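# Norm Estimates in Suboptimality Conditions for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without constraint qualifications, suboptimality conditions for mathematical programs with equilibrium constraints $0\in G(x,y)+Q(x,y)$ place the residual of the multiplier rule in a weak\* neighborhood of the origin. We ask how large this residual must be in norm. For semicontinuous data and closed graphs in Asplund spaces, we show that the same multipliers can be made to satisfy a *relative norm estimate*: the residual is at most $\varepsilon\,\omega(M)$, where $M$ is the size of the multipliers and $\omega\ge1$ is any prescribed nondecreasing unbounded function. No bounded $\omega$ works, even for a linear cost and one quartic equation in a Hilbert space. We also determine when the absolute norm estimate holds for all locally Lipschitzian costs and all systems of $n$ polynomial equations of degree at most $d$ in an infinite-dimensional Hilbert space. This happens exactly when $d\le2$ or $(d,n)=(3,1)$.

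*Key words and phrases:* Equilibrium constraints, Suboptimality conditions, Fuzzy sum rules, Coderivatives, Asymptotic KKT conditions, Polynomials on Hilbert spaces.

## 1. Introduction

We consider *mathematical programs with equilibrium constraints* (MPECs) of the form

$$
\begin{cases}
\text{minimize}&\varphi_0(p)\\
\text{subject to}&\varphi_i(p)\le0,\quad i=1,\dots,m,\\
&\varphi_i(p)=0,\quad i=m+1,\dots,m+r,\\
&p\in\Omega,\qquad 0\in G(p)+Q(p),
\end{cases}\tag{1.1}
$$

where $p=(x,y)\in E:=X\times Y$ and $G,Q\colon E\rightrightarrows Z$. A feasible point is *$\varepsilon$-optimal* if its cost is less than the optimal value plus $\varepsilon$.

Bao, Gupta and Mordukhovich [3], following [16], gave two forms of conditions for such points and described them as independent. The *weak form* needs no qualification condition, and its residual is small in the weak\* topology. The *strong form* has a residual small in norm, at the price of a qualification condition and sequential normal compactness (SNC). The weak form in [3] also contains one norm estimate, for the difference of the multipliers attached to $G$ and $Q$. This suggests the question studied here:

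*Which norm estimates of the residual are available without any qualification condition?*

Weak fuzzy sum and multiplier rules [6, 8, 10, 17] hold for general semicontinuous data but give no norm bound on the residual. Norm versions have been proved under uniform lower semicontinuity and related decoupling properties [8, 11, 13, 14], and under weak closedness assumptions in reflexive spaces [5]. They fail for general lower semicontinuous functions in every infinite-dimensional Banach space [19], and for linear data in the nonreflexive space $\ell_1$ [5, Example 3.6]. These results leave open whether some norm information always survives, and whether the failure persists for polynomial data in Hilbert spaces.

Our answer has three parts.

- Under assumption (A) of Section 3, either the norm estimate holds, or there are multipliers of arbitrarily large size whose residuals are weak\* small and *bounded in norm* (Theorem 3.3). The strong form follows from this alternative (Corollary 3.4). We know of no earlier rule that gives weak\* smallness and a relative norm estimate for the same multipliers.

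- The bound cannot be made independent of the weak\* neighborhood. We construct smooth problems in Hilbert space in which no bounded set of residuals, taken at points near the solution, has the origin in its weak closure. The constraint is one quartic equation, or one quadratic and one cubic equation (Theorem 4.2). The same construction shows that the norm estimate in [3, Theorem 3.2] is false for $Z=L^2(0,1)$. We restore it when $Z$ is reflexive and the graphs are sequentially norm$\times$weak closed.

- For finitely many polynomial equations and locally Lipschitzian costs in Hilbert spaces, these degrees are the smallest at which the norm estimate can fail (Theorem 5.1).

Section 2 collects the tools, and Sections 3–5 prove the three parts in turn. We write $\mathbb B$ and $\mathbb B^*$ for closed unit balls, and $v^*|_L$ for the restriction of a functional to a subspace $L$. Products carry the sum norm, except that products of Hilbert spaces in Sections 4 and 5 carry the Hilbert norm.

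## 2. Tools of Variational Analysis

We use the notation of [15]. Thus $\widehat N$ and $\widehat\partial$ are the Fréchet normal cone and subdifferential, and
$$
\widehat D^*G(p,z)(z^*):=\{p^*\mid(p^*,-z^*)\in\widehat N((p,z);\operatorname{gph}G)\}.
$$
Their sequential weak\* limiting counterparts are $N$, $\partial$ and $D^*$. A set is *SNC* at a point if every weak\* null sequence of Fréchet normals, taken at points converging to that point, is norm null. Bounded sequences in the dual of an Asplund space have weak\* convergent subsequences.

**Theorem 2.1 (Ekeland's variational principle [9]).** *Let $f$ be lower semicontinuous (l.s.c.) and bounded below on a complete metric space, let $f(v_0)<\infty$, and let $\theta>0$. Then some $u$ satisfies $f(u)+\theta d(u,v_0)\le f(v_0)$ and minimizes $f+\theta d(\cdot,u)$.*

**Theorem 2.2 (semi-Lipschitzian sum rule [10], [15, Theorem 2.33]).** *On an Asplund space, let $f$ be l.s.c. and finite at $u$, let $\psi$ be Lipschitzian around $u$, and let $u^*\in\widehat\partial(f+\psi)(u)$. For every $\delta>0$ there are $v,v'\in u+\delta\mathbb B$ with $|f(v)-f(u)|\le\delta$ and*
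$$
u^*\in\widehat\partial f(v)+\widehat\partial\psi(v')+\delta\mathbb B^*.
$$

**Theorem 2.3 (normals to epigraphs and graphs [15, Lemma 2.37 and Theorems 1.80, 2.40]).** *Let $\varphi$ be l.s.c. on an Asplund space, and let $(q^*,-\mu)$ be a Fréchet normal to $\operatorname{epi}\varphi$ at $(q,\varphi(q))$. For every $\delta>0$ there are $p$, $\lambda\ge0$ and $p^*\in\lambda\widehat\partial\varphi(p)$ with*
$$
\max\big\{\|p-q\|,\ |\varphi(p)-\varphi(q)|,\ \big|\lambda-|\mu|\big|,\ \|p^*-q^*\|\big\}\le\delta.
$$
*The same holds for normals to the graph of a continuous $\varphi$, with $p^*\in\lambda[\widehat\partial\varphi(p)\cup\widehat\partial(-\varphi)(p)]$.*

## 3. Suboptimality Conditions with Relative Norm Estimates

We begin with a rule for sums of functions. The decoupling and the penalization of the distance to a subspace are standard; see [8]. We keep these two penalties separate and fix the second while the first grows.

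**Lemma 3.1 (fuzzy sum rule with bounded residual).** *Let $V=V_1\times V_2$, where $V_1$ is Asplund and $V_2$ is reflexive, possibly trivial. Let $L=L_1\times V_2$ with $\dim L_1<\infty$. Suppose that $f_0,\dots,f_n\colon V\to(-\infty,\infty]$ are finite at $\widehat v$ and sequentially l.s.c. in the norm$\times$weak topology. Suppose also that $\sum f_i+\nu\|\cdot-\widehat v\|$ has a local minimum at $\widehat v$, where $\nu\ge0$.*

*Then for every $\eta>0$ there is $c>0$ with the following property. For every $K>0$ there are $v_i\in\widehat v+\eta\mathbb B$ with $|f_i(v_i)-f_i(\widehat v)|\le\eta$, and $v_i^*\in\widehat\partial f_i(v_i)$, whose sum $s^*$ satisfies*
$$
\|s^*|_L\|\le\nu+\eta,\qquad\|s^*\|\le c,
$$
*and either $\|s^*\|\le\nu+\eta$ or $\max_i\|v_i^*\|\ge K$.*

*Proof.* Assume that $\widehat v=0$ and $f_i(0)=0$, and put $\theta:=\eta/(2n+3)$. Choose $\rho\in(0,\eta]$ so that $f_i\ge-\theta$ and $\sum f_i+\nu\|\cdot\|\ge0$ on $\rho\mathbb B$. For $\mathbf v=(v_0,\dots,v_n)$ define
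$$
F(\mathbf v):=\sum_{i=0}^nf_i(v_i),\qquad
\Psi_{j,k}(\mathbf v):=\nu\|v_0\|+j\operatorname{dist}^2(v_0;L)+k\sum_{i=1}^n\|v_i-v_0\|.
$$

We claim that, for some $j\in\mathbb N$, the infimum of $F+\Psi_{j,j}$ over $\mathcal B:=(\rho\mathbb B)^{n+1}$ exceeds $-\theta\rho/2$. Otherwise there are $\mathbf v^j\in\mathcal B$ with $(F+\Psi_{j,j})(\mathbf v^j)\le-\theta\rho/4$. Since $F$ is bounded below on $\mathcal B$, we get $\operatorname{dist}(v_0^j;L)\to0$ and $v_i^j-v_0^j\to0$. Along a subsequence, all the $v_i^j$ converge in the norm$\times$weak topology to one point $v\in\rho\mathbb B$. Then $\sum f_i(v)+\nu\|v\|<0$, a contradiction.

Fix such a $j$ and set $c:=\nu+\eta+2j\rho$. Given $K$, let $k:=j+K+2\theta$ and $\Psi:=\Psi_{j,k}$. Theorem 2.1 gives a minimizer $\mathbf u$ of $F+\Psi+\theta\|\cdot-\mathbf u\|$ on $\mathcal B$ with
$$
F(\mathbf u)+\Psi(\mathbf u)+\theta\|\mathbf u\|\le0.\tag{3.1}
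$$
Hence $\|\mathbf u\|<\rho/2$ and $F(\mathbf u)\le0$.

Apply Theorem 2.2 with $0<\delta\le\min\{\theta,\rho/2\}$ to $F$ and the convex function $\Psi+\theta\|\cdot-\mathbf u\|$. By convex subdifferential calculus, we obtain $\mathbf v,\mathbf v'$ within $\delta$ of $\mathbf u$, with $F(\mathbf v)\le\theta$, and $v_i^*\in\widehat\partial f_i(v_i)$ such that
$$
\|v_i^*+ka_i^*\|\le2\theta\quad(1\le i\le n),\qquad
\Big\|v_0^*-k\sum_{i=1}^na_i^*+b^*\Big\|\le\nu+2\theta.
$$
Here $a_i^*$ is a subgradient of the norm at $v_i'-v_0'$, while $b^*|_L=0$ and $\|b^*\|\le2j\|v_0'\|$. We have $-\theta\le f_i(v_i)\le(n+1)\theta$. Adding the displayed estimates gives
$$
\|s^*+b^*\|\le\nu+\eta-\theta,
$$
which proves both bounds on $s^*$.

It remains to choose $\delta$. If $\mathbf u=0$, require $2j\delta\le\theta$. Then $\|b^*\|\le\theta$ and $\|s^*\|\le\nu+\eta$.

If $\mathbf u\ne0$, then $u_i\ne u_0$ for some $i$. Indeed, equal components would give $F(\mathbf u)+\Psi(\mathbf u)\ge0$, contrary to (3.1). Require $\delta<\|u_i-u_0\|$. Then $v_i'\ne v_0'$, so $\|a_i^*\|=1$ and $\|v_i^*\|\ge k-2\theta\ge K$. ∎

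We return to (1.1) under the following assumption.

**(A)** The spaces $X,Y,Z$ are Asplund. The functions $\varphi_0,\dots,\varphi_m\colon E\to(-\infty,\infty]$ are l.s.c., and the other $\varphi_i$ are finite and continuous. The sets $\Omega$, $\operatorname{gph}G$, $\operatorname{gph}Q$ are closed, and the optimal value is finite.

Let $\Xi\subset W:=E\times Z$ be the closed set of pairs $(p,z)$ with $p$ feasible and $z\in G(p)\cap(-Q(p))$.

**Definition 3.2 (multiplier systems).** Let $\widehat w=(\widehat p,\widehat z)\in\Xi$ with $\varphi_0(\widehat p)<\infty$. An *$\eta$-system* at $\widehat w$ consists of points $p_i,p_\Omega,p_G,p_Q$ within $\eta$ of $\widehat p$, points $z_G,-z_Q$ within $\eta$ of $\widehat z$, numbers $\lambda_i\ge0$ and dual elements such that
$$
\begin{aligned}
&|\varphi_i(p_i)-\varphi_i(\widehat p)|\le\eta\quad(0\le i\le m+r),\\
&p_0^*\in\widehat\partial\varphi_0(p_0),\qquad p_\Omega^*\in\widehat N(p_\Omega;\Omega),\\
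&p_i^*\in\lambda_i\widehat\partial\varphi_i(p_i)\quad(1\le i\le m),\\
&p_i^*\in\lambda_i\big[\widehat\partial\varphi_i(p_i)\cup\widehat\partial(-\varphi_i)(p_i)\big]\quad(i>m),\\
&p_G^*\in\widehat D^*G(p_G,z_G)(z_G^*),\qquad p_Q^*\in\widehat D^*Q(p_Q,z_Q)(z_Q^*).
\end{aligned}
$$
Its *size* $M$ is the largest of the $\lambda_i$ and the norms of the dual elements. Its *residual* is
$$
R:=\Big(\sum_{i=0}^{m+r}p_i^*+p_\Omega^*+p_G^*+p_Q^*,\ \ z_Q^*-z_G^*\Big)\in W^*.
$$

Every weak\* neighborhood of the origin contains a set $\{R\mid\|R|_L\|\le\overline\varepsilon\}$ with $\dim L<\infty$ and $\overline\varepsilon>0$. We therefore express weak\* smallness through such restrictions.

**Theorem 3.3 (weak conditions with relative norm estimates for MPECs).** *Assume* (A). *Let $\varepsilon>0$, and let $\overline w=(\overline p,\overline z)\in\Xi$ with $\overline p$ an $\varepsilon^2$-optimal solution. Then there is $\widehat w\in\Xi$, with $\|\widehat w-\overline w\|<\varepsilon$ and $\varphi_0(\widehat p)\le\varphi_0(\overline p)$, such that for every $\eta>0$ and every finite-dimensional subspace $L\subset W$ at least one of the following holds:*

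(i) *some $\eta$-system at $\widehat w$ has $\|R\|\le\varepsilon$;*

(ii) *there are $\eta$-systems at $\widehat w$ with $\|R_k|_L\|\le\varepsilon$, $\sup_k\|R_k\|<\infty$ and $M_k\to\infty$.*

*Consequently, for every nondecreasing unbounded $\omega\colon[0,\infty)\to[1,\infty)$, some $\eta$-system satisfies*
$$
\|R|_L\|\le\varepsilon\qquad\text{and}\qquad\|R\|\le\varepsilon\,\omega(M).\tag{3.2}
$$

*If $Z$ is reflexive and the graphs of $G$ and $Q$ are sequentially norm$\times$weak closed in $E\times Z$, one may also take $L=L_1\times Z$ with $\dim L_1<\infty$. In that case $\|z_G^*-z_Q^*\|\le\varepsilon$.*

*Proof.* Choose $\nu\in(0,\varepsilon)$ such that $\overline p$ is $\nu^2$-optimal. Theorem 2.1 gives $\widehat w\in\Xi$ with $\|\widehat w-\overline w\|\le\nu$ and $\varphi_0(\widehat p)\le\varphi_0(\overline p)$ that minimizes $\varphi_0(p)+\nu\|w-\widehat w\|$ on $\Xi$.

As in [3], pass to $V:=E\times\mathbb R^{m+r}\times Z$ with points $(p,\alpha,z)$. Let $C_i:=\operatorname{epi}\varphi_i$ for $0\le i\le m$ and $C_i:=\operatorname{gph}\varphi_i$ for $i>m$. Consider the closed sets
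$$
\{(p,\alpha_i)\in C_i\}\ \ (i\ge1),\quad
\Omega\times\mathbb R^m_-\times\{0\}\times Z,\quad
\{z\in G(p)\},\quad\{-z\in Q(p)\}.
$$
Their intersection projects into $\Xi$ and contains $\widehat v:=(\widehat p,(\varphi_i(\widehat p))_{i\ge1},\widehat z)$. Hence Lemma 3.1 applies at $\widehat v$ to $\varphi_0$ and the indicator functions of these sets, with the subspace $\{(p,\alpha,z)\mid(p,z)\in L\}$. We take $V_2=\{0\}$ if $\dim L<\infty$, and $V_2=Z$ for the last assertion.

Use the lemma with a tolerance $\delta\le\eta/2$ such that $\nu+(m+r+1)\delta\le\varepsilon$. By the semicontinuity in (A), we may also arrange that $|\varphi_i(q)-\varphi_i(\widehat p)|\le\eta/2$ whenever $(q,\alpha_i)\in C_i$ is within $\delta$ of $(\widehat p,\varphi_i(\widehat p))$.

Let $e_i$ be the coordinate vectors of $\mathbb R^{m+r}$. The subgradients supplied by the lemma have the form
$$
(p_0^*,0,0),\quad(q_i^*,-\mu_ie_i,0),\quad(p_\Omega^*,\alpha^*,0),\quad(p_G^*,0,-z_G^*),\quad(p_Q^*,0,z_Q^*).
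$$
The elements $p_0^*,p_\Omega^*,p_G^*,p_Q^*$ satisfy the inclusions of Definition 3.2, and $(q_i^*,-\mu_i)$ is a Fréchet normal to $C_i$ at some $(q_i,\alpha_i)$. A Fréchet normal to an epigraph at $(q_i,\alpha_i)$ is also one at $(q_i,\varphi_i(q_i))$. So Theorem 2.3 replaces each $(q_i^*,\mu_i)$ by $(p_i^*,\lambda_i)$ with error at most $\delta$.

We obtain an $\eta$-system whose residual differs from the $W^*$-component of $s^*$ by at most $(m+r)\delta$. Thus $\|R|_L\|\le\varepsilon$, and $\|R\|$ is bounded independently of $K$.

If $\|s^*\|\le\nu+\delta$ for some $K$, then (i) holds. Otherwise, for every $K$, one of the displayed subgradients has norm at least $K$. Our subspace contains the $\alpha$-directions, so $\|\alpha^*-\mu\|_\infty\le\nu+\delta$. All these norms are therefore at most $M+2\varepsilon$. Hence $M\ge K-2\varepsilon$, which gives (ii).

Finally, (3.2) follows from (i) because $\omega\ge1$, and from (ii) because $\omega(M_k)\to\infty$. ∎

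Alternative (ii) is incompatible with the hypotheses of the strong form. This gives the conclusion of [3, Theorem 4.2] from assumptions at the single point $\widehat w$.

**Corollary 3.4 (strong suboptimality conditions).** *In Theorem 3.3, assume that all but one of the sets $C_0,\dots,C_{m+r},\Omega,\operatorname{gph}G,\operatorname{gph}Q$ are SNC at the points corresponding to $\widehat w$. Assume also that the relations*
$$
\begin{gathered}
(p_i^*,\mu_i)\in N((\widehat p,\varphi_i(\widehat p));C_i),\qquad p_\Omega^*\in N(\widehat p;\Omega),\\
p_G^*\in D^*G(\widehat p,\widehat z)(z_G^*),\qquad p_Q^*\in D^*Q(\widehat p,-\widehat z)(z_Q^*)
\end{gathered}\tag{3.3}
$$
*have only the trivial solution with $\mu_0=0$ and $R=0$. Then* (i) *holds for every $\eta>0$, and* (3.3) *has a solution with $\mu_0=-1$ and $\|R\|\le\varepsilon$.*

*Proof.* We claim that, for some $\kappa>0$, every $(1/\kappa)$-system satisfies $M\le\kappa(1+\|R\|)$. Otherwise there are $(1/k)$-systems with $M_k>k(1+\|R_k\|)$.

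View their elements as Fréchet normals to the listed sets, and divide by $M_k$. Along a subsequence, the weak\* limits solve (3.3) with $\mu_0=0$ and $R=0$, so they vanish. By the SNC assumption, all but one of the normals tend to zero in norm. So does the remaining one, since $R_k/M_k\to0$ and the scalar components tend to zero. This contradicts the normalization.

The claim excludes (ii) for $\eta\le1/\kappa$ and bounds the sizes of the systems in (i). Let $\eta\downarrow0$ and take weak\* limits. ∎

**Remark 3.5 (equilibrium constraints covered by the last assertion of Theorem 3.3).** The additional assumption is automatic when $\dim Z<\infty$. For reflexive $Y$ and $Z=Y^*$, it holds for $Q(x,y)=N(y;\Theta)$ with $\Theta$ closed and convex. It also holds for $G=\partial_y\varphi$ with $\varphi$ finite, continuous and convex in $y$. In both cases one passes to the limit in the defining inequality. Thus convex lower-level problems of this kind are covered.

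## 4. Sharpness of the Norm Estimates

Let $H:=L^2(0,1)$. For $u\in H$ put
$$
\ell(u):=\int_0^1u\,ds,\qquad a(u):=\int_0^1s^2u^2\,ds,\qquad b(u):=\int_0^1s^{3/2}u^2\,ds,
$$
and define a continuous quartic form on $\mathbb R\times H$ by
$$
g(t,u):=\tfrac14\big(t^2+t\ell(u)-\|u\|^2\big)^2+t^2a(u)+\tfrac1{12}\,t\,\ell(u)\,b(u).
$$

The use of a multiplication operator to exclude critical points comes from Shkarin's quartic counterexample to Rolle's theorem [18]; see also [12], and [2] for gradient ranges of smooth functions. Absence of critical points is not enough here: we need a uniform gradient inequality. The last term of $g$ is introduced to provide it.

**Lemma 4.1 (a definite quartic form whose gradients omit a cone).** *The form $g$ is positive away from the origin, and there is $C>0$ such that*
$$
|\partial_tg(t,u)|\le C\|\nabla_ug(t,u)\|\qquad\text{for all }(t,u).\tag{4.1}
$$

*Proof.* We have $g(0,u)=\|u\|^4/4$. By homogeneity and continuity, it suffices to treat $t=1$. Put
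$$
\sigma:=\tfrac12(1+\ell-\|u\|^2)\le\tfrac58,\qquad h(u):=g(1,u)=\sigma^2+a+\tfrac1{12}\ell b.
$$
Differentiation gives
$$
\nabla h(u)=2\psi u+\beta,\qquad\psi(s):=s^2+\tfrac{\ell}{12}s^{3/2}-\sigma,\qquad\beta:=\sigma+\tfrac b{12},\tag{4.2}
$$
where $\beta$ is regarded as a constant function. Consequently
$$
\langle\nabla h,u\rangle=2a+\tfrac14\ell b-\sigma(2\|u\|^2-\ell)=2h+\tfrac1{12}\ell b-\sigma(1+\|u\|^2).\tag{4.3}
$$

Suppose first that $\rho:=\|u\|\ge3$. Then $-\sigma\ge\rho^2/4$ and $|\ell|b\le\rho^4/3$. Hence $h\ge\rho^4/16-\rho^4/36>0$, and (4.3) gives $\langle\nabla h,u\rangle\ge\rho^4/6$. So $\|\nabla h\|\ge\rho^3/6$. Since $\partial_tg(1,\cdot)$ is a continuous polynomial of degree at most three, (4.1) holds in this region.

Now let $\|u\|\le3$. For $0<\tau\le1$, the Cauchy–Schwarz inequality on $(0,\tau)$ and $(\tau,1)$ gives
$$
|\ell|\le\tau^{1/2}\|u\|+\tau^{-1/2}a^{1/2}.
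$$
Taking $\tau=a^{1/2}/\|u\|$ for $u\neq0$, we get the Carlson-type inequality in (4.4). The second estimate there is Hölder's inequality:
$$
|\ell|\le2\|u\|^{1/2}a^{1/4},\qquad b\le\|u\|^{1/2}a^{3/4}.\tag{4.4}
$$
Therefore
$$
\tfrac1{12}|\ell|b\le\tfrac a2\le h,\qquad h\ge\sigma^2+\tfrac a2>0.\tag{4.5}
$$
Euler's identity reads $\partial_tg(1,u)=4h-\langle\nabla h,u\rangle$. So it remains to show that $\|\nabla h\|/h$ is bounded away from zero on $3\mathbb B$.

Suppose that $\|\nabla h\|=o(h)$ along a sequence in $3\mathbb B$, whose index we omit. By (4.3) and (4.5), eventually $h/20\le\sigma\le4h$. Together with (4.4), this yields
$$
\sigma>0,\qquad\|\nabla h\|=o(\sigma),\qquad a\le40\sigma,\qquad\tfrac1{12}|\ell|\le\sigma^{1/4}.\tag{4.6}
$$
We test (4.2) on two intervals.

Since $\psi(0)<0$ and $\psi(1)\ge1-\frac14-\frac58>0$, the function $\psi$ has a zero $s_0\in(0,1)$. By (4.6), the number $\chi:=s_0/\sqrt\sigma$ satisfies $|\chi^2-1|\le\chi^{3/2}$. Hence $\frac12\le\chi\le3$, and $|\psi'|\le9\sqrt\sigma$ on $[0,s_0]$.

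For fixed $\theta\in(0,\frac12)$, we thus have $|\psi|\le9\theta\sigma$ on $I:=[s_0-\theta\sqrt\sigma,s_0]\subset(0,1)$. Taking the $L^2(I)$-norm in (4.2) gives
$$
\beta\,\theta^{1/2}\sigma^{1/4}\le o(\sigma)+54\,\theta\sigma.
$$
As $\theta$ is arbitrary, $\beta=o(\sigma^{3/4})$. Both terms of $\beta$ are nonnegative, so $\sigma\to0$ and $b=o(\sigma^{3/4})$. It follows that $\ell\to0$ and $\|u\|^2=1+\ell-2\sigma\to1$.

Next let $J:=[0,\sqrt\sigma/4]$. Then
$$
\int_{(0,1)\setminus J}u^2\,ds\le8b\,\sigma^{-3/4}\to0,
$$
so $\|u\|_{L^2(J)}\to1$. On the other hand, $\psi\le(\frac1{16}+\frac18-1)\sigma\le-\sigma/2$ on $J$. Hence (4.2) gives
$$
\sigma\|u\|_{L^2(J)}\le\|\nabla h\|+\tfrac12\beta\sigma^{1/4}=o(\sigma),
$$
a contradiction. ∎

Now take $m=r=0$, $\Omega=E$, $Q\equiv\{0\}$ and a polynomial mapping $G\colon E\to\mathbb R^n$. Problem (1.1) becomes
$$
\text{minimize }\varphi_0(p)\quad\text{subject to }G(p)=0.\tag{4.7}
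$$
For linear $\varphi_0$, the $E^*$-component of a residual has the form
$$
R(p,\lambda):=\nabla\varphi_0+G'(p)^*\lambda,\qquad\lambda\in\mathbb R^n.
$$

**Theorem 4.2 (unbounded residuals for polynomial constraints).** *Let $(d,n)=(4,1)$ or $(d,n)=(3,2)$. There are a separable Hilbert space $E$, a continuous linear cost $\varphi_0$, a continuous polynomial $G\colon E\to\mathbb R^n$ of degree $d$ with $G^{-1}(0)=\{0\}$, unit vectors $v_j\in E$, and $c>0$ such that, for all $p$, $\lambda$ and $j\ge1$,*
$$
|\langle R(p,\lambda),v_j\rangle|\le2^{-j-1}\quad\Longrightarrow\quad\|R(p,\lambda)\|\ge\frac{c\,2^j}{1+\|p\|}.\tag{4.8}
$$

*Proof.* In each case we first construct a polynomial $F\colon\ell_2\times E_1\to\mathbb R^n$ of degree $d$, vanishing only at the origin, with the following property. Here $e_j$ are the basis vectors of $\ell_2$, and $C_1$ is a constant:
$$
\text{for all }q\text{ and }j\text{ there is }k\in E_1\text{ with }F'(q)(e_j,k)=0,\quad\|k\|\le C_1(1+\|q\|).\tag{4.9}
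$$

Let $\mathcal H:=\ell_2\times\ell_2(H)$, with points $\xi=(t_j,u_j)_{j\ge1}$, and put $P(\xi):=\sum_jg(t_j,u_j)$. This is a continuous quartic form, positive away from the origin. Define $k\in\ell_2(H)$ by placing
$$
-\partial_tg\,\nabla_ug/\|\nabla_ug\|^2,
$$
evaluated at $(t_j,u_j)$, in position $j$ and zero elsewhere. If $\nabla_ug(t_j,u_j)=0$, take $k=0$. By (4.1), $\|k\|\le C$ and $P'(\xi)(e_j,k)=0$. So $F:=P$ serves for $(4,1)$.

For $(3,2)$ we lower the degree by adding variables, in the spirit of [4]. The form $g$ is a finite sum of products of two bounded quadratic forms. It is therefore the value at $(t,u)\otimes(t,u)$ of a bounded quadratic form on the Hilbert tensor square of $\mathbb R\times H$. Use this form on each diagonal block of $\mathcal H\otimes\mathcal H$, and zero on the other blocks. We get
$$
P(\xi)=\langle T(\xi\otimes\xi),\xi\otimes\xi\rangle
$$
with $T$ bounded and self-adjoint. Choose $\kappa>0$ with $\kappa^2\ge\|T\|$, and put $\Gamma(\xi):=(\kappa^2I-T)^{1/2}(\xi\otimes\xi)$. Then $\Gamma$ is quadratic and $\|\Gamma(\xi)\|^2=\kappa^2\|\xi\|^4-P(\xi)$.

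For $(\xi,\zeta,\tau)\in\mathcal H\times(\mathcal H\otimes\mathcal H)\times\mathbb R$ define
$$
F_1:=\tau-\kappa\|\xi\|^2,\qquad F_2:=2\kappa\tau\|\xi\|^2-\tau^2+\|\zeta\|^2-2\langle\zeta,\Gamma(\xi)\rangle.
$$
These polynomials have degrees two and three, and
$$
F_1^2+F_2=P(\xi)+\|\zeta-\Gamma(\xi)\|^2.
$$
Thus $F:=(F_1,F_2)$ vanishes only at the origin. Let $h:=(e_j,k)$ be the vector found above for $P$. The vector $(h,\Gamma'(\xi)h,2\kappa\langle\xi,h\rangle)$ annihilates the derivatives of $F_1$, $P$ and $\zeta-\Gamma(\xi)$. By the last identity, it also annihilates that of $F_2$. This proves (4.9).

In both cases, set $E:=\ell_2\times E_1$ and
$$
G(t,y):=F\big((4^{-j}t_j)_j,y\big),\qquad\varphi_0(t,y):=\sum_j2^{-j}t_j,\qquad v_j:=(e_j,0).
$$
Then $G^{-1}(0)=\{0\}$. By (4.9), $G'(p)(e_j,4^{-j}k)=0$ for some $k$ with $\|k\|\le C_1(1+\|p\|)$. Therefore
$$
\langle R(p,\lambda),v_j\rangle+4^{-j}\langle R(p,\lambda),(0,k)\rangle=2^{-j},
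$$
which gives (4.8) with $c=1/(2C_1)$. ∎

**Remark 4.3 (optimality of Theorem 3.3).** In these problems the origin is the exact solution. Let $p$ range over a bounded set. By (4.8) with $j=1$, the residuals are bounded away from zero in norm. Hence (3.2) fails for every bounded $\omega$ once $\varepsilon$ is small.

Letting $j\to\infty$ shows that no bounded set of these residuals has the origin in its weak closure. In particular, no sequence of them is weakly null. So the solution is not even a weak asymptotic KKT point in the sense of [5, Definition 3.2]. This shows that the weak closedness hypothesis of [5, Proposition 3.3] cannot be dropped, even for one polynomial equation in a Hilbert space.

**Example 4.4 (failure of the norm estimate for the equilibrium multipliers).** Take $X=Y=\mathbb R$, $Z=H$, $m=r=0$, and
$$
\varphi_0(x,y):=x,\quad\Omega:=\mathbb R\times\{0\},\quad G(x,y):=\{z\mid g(x,z)\le y\},\quad Q\equiv H.
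$$
Assumption (A) holds and $\Xi=\{0\}$. In every multiplier system, $p_Q^*$ and $z_Q^*$ vanish, and so does the first coordinate of $p_\Omega^*$. Moreover,
$$
(p_G^*,-z_G^*)=\lambda(\partial_tg,-1,\nabla_ug),\qquad\lambda\ge0.
$$
If the first coordinate $1+\lambda\partial_tg$ of the residual has modulus at most $1/2$, then (4.1) gives
$$
\|z_G^*-z_Q^*\|=\lambda\|\nabla_ug\|\ge\frac1{2C}.
$$
Thus conclusions (3.8k) and (3.8l) of [3, Theorem 3.2] cannot both hold for small $\gamma$ and $U$. The proof there treats the set (3.12), which has a norm ball of $Z^*$ as a factor, as a weak\* neighborhood. This is justified only when $\dim Z<\infty$.

## 5. Norm Conditions for Polynomial Constraints

We say that a continuous polynomial $G\colon E\to\mathbb R^n$ *admits norm conditions* if the following holds. For every locally Lipschitzian $\varphi_0$, every $\varepsilon>0$ and every $\varepsilon^2$-optimal solution $\overline p$ of (4.7), there are $p_0,p_G\in\overline p+\varepsilon\mathbb B$, $p_0^*\in\widehat\partial\varphi_0(p_0)$ and $\lambda\in\mathbb R^n$ with
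$$
\|p_0^*+G'(p_G)^*\lambda\|\le\varepsilon.
$$

**Theorem 5.1 (exact degree thresholds).** *Let $d,n\ge1$.*

(i) *If $d\le2$ or $(d,n)=(3,1)$, then every continuous polynomial $G\colon E\to\mathbb R^n$ of degree at most $d$ on a reflexive space $E$ admits norm conditions.*

(ii) *For every other pair $(d,n)$, each infinite-dimensional Hilbert space carries such a polynomial for which the norm conditions fail with a linear cost.*

*Proof.* Part (ii) follows from Theorem 4.2 and Remark 4.3. Add zero components to $G$ if necessary. If $E$ is nonseparable, compose the data with the orthogonal projection onto a separable infinite-dimensional subspace.

For (i), put $S:=G^{-1}(0)$. Choose $\nu\in(0,\varepsilon)$ such that $\overline p$ is $\nu^2$-optimal. Theorem 2.1 gives $\widehat p\in S$ within $\nu$ of $\overline p$ that minimizes $\varphi_0+\nu\|\cdot-\widehat p\|$ on $S$. Two applications of Theorem 2.2 give $p_0^*\in\widehat\partial\varphi_0(p_0)$ and $e^*\in\widehat N(q;S)$ with $\|p_0^*+e^*\|<\varepsilon$, where $p_0$ and $q$ are at distance less than $\varepsilon$ from $\overline p$. After translating $q$ to the origin, it suffices to prove:

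$(*)$ *If $G(0)=0$, $e^*\in\widehat N(0;S)$ and $\delta>0$, then $\|e^*-G'(p)^*\lambda\|<\delta$ for some $\lambda$ and some $p$ with $\|p\|<\delta$.*

*Degree at most two.* This case is elementary and is included to complete the list. We use induction on $n$, as in facial reduction [7]. The case $n=0$ is trivial. If $G'(0)$ is surjective, Lyusternik's theorem gives $e^*=G'(0)^*\lambda$.

Otherwise there is $\mu\ne0$ with $\langle\mu,G(p)\rangle=\frac12\langle Ap,p\rangle$, where $A\colon E\to E^*$ is symmetric. On $E_0:=\ker A$, the mapping $G$ takes values in $\mu^\perp$. By induction, there are $p\in E_0$ with $\|p\|<\delta$ and $\lambda$ such that
$$
\|(e^*-G'(p)^*\lambda)|_{E_0}\|<\delta.
$$
By reflexivity, $A(E)$ is dense in $E_0^\perp$. Hence $\|e^*-G'(p)^*\lambda-Av\|<\delta$ for some $v$. Since
$$
G'(p+v/k)^*(\lambda+k\mu)\to G'(p)^*\lambda+Av\quad\text{as }k\to\infty,
$$
assertion $(*)$ follows.

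*One equation of degree three.* If $(*)$ fails, there is $\delta>0$ such that
$$
\|e^*-\lambda G'(p)\|>3\delta\qquad\text{for all }\lambda\in\mathbb R\text{ and }\|p\|\le2\delta.\tag{5.1}
$$
Consider the closed convex sets
$$
D_\rho:=\{p\mid\|p\|\le2\rho,\ \langle e^*,p\rangle\ge\delta\rho\}.
$$
Since $e^*$ is a Fréchet normal, $D_\rho\cap S=\emptyset$ for all small $\rho\in(0,\delta]$. For such $\rho$ we claim that
$$
G(q)\in\operatorname{cl}G(D_\rho)\quad\text{whenever }\|q\|\le\rho\text{ and }|\langle e^*,q\rangle|\le\delta\rho.\tag{5.2}
$$

Apply Theorem 2.1 on $q+\rho\mathbb B$, with starting point $q$ and $\theta=3\delta$, to
$$
f_k(p):=-\langle e^*,p-q\rangle+k\,(G(p)-G(q))^2.
$$
By (5.1), the resulting point $p_k$ cannot be interior. Thus $\|p_k-q\|=\rho$ and $f_k(p_k)\le-3\delta\rho$. It follows that $p_k\in D_\rho$ and $k(G(p_k)-G(q))^2\le\|e^*\|\rho$, which proves (5.2).

Fix one such $\rho$. The polynomial $G$ has constant sign on the nonempty convex set $D_\rho$, and we may assume that it is positive. By (5.2), $G\ge0$ on some ball $\rho_0\mathbb B$. So $G=G_2+G_3$, with $G_2$ a nonnegative quadratic form and $G_3$ a cubic form. Evaluating $G$ at $\pm\rho_0p/\|p\|$ gives
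$$
|G_3(p)|\le G_2(p)\,\|p\|/\rho_0;
$$
compare the description of local minima of cubics in [1].

Now decrease $\rho$ so that $\rho\le\rho_0/4$. Then $\frac12G_2\le G\le\frac32G_2$ on $D_\rho$, and (5.2) with $q=0$ gives $\inf_{D_\rho}G_2=0$. This infimum is attained, because $G_2$ is convex and continuous and $D_\rho$ is weakly compact. At a minimizer we have $G=0$, contrary to $D_\rho\cap S=\emptyset$. ∎

**Remark 5.2 (cases not covered).** Theorem 5.1 concerns finitely many equations evaluated at one point, as they appear in an equilibrium constraint. It does not decide the case of quadratic mappings with infinite-dimensional range. Nor does it treat several cubic functional constraints, whose gradients Definition 3.2 allows to be taken at different points. Theorem 3.3 applies to both cases under (A).
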